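# On the backward stability of CGLS for least squares problems and for systems of the form $A^\top Ax=A^\top b+c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $A\in\mathbb R^{m\times n}$ ($m\ge n$), we study in floating point arithmetic the CGLS method for least squares problems and its variant CGLS$I$ for systems $A^\top Ax=A^\top b+c$. Björck, Elfving and Strakoš conjectured in 1998 that CGLS is backward stable. We prove that CGLS, started from zero and equipped with a suitable stopping test, ends after some number $S$ of steps and returns a solution with normwise backward error $O((S+1)u)$. Here $u$ is the machine precision, and the constant depends only on the dimensions. No reorthogonalization is used, and nothing is assumed on the rank of $A$, its condition number or the residual. The number $S$ obeys the classical polynomial estimate, taken over intervals of fixed relative width around the singular values. For fixed dimensions it is at most a power of $\log(1/u)$. We obtain the same results for CGLS$I$ when $A$ has full column rank and the product of $\kappa(A)u$ with this bound on $S$ is small. In that case the perturbation of $b$ is measured relative to $\|b\|+\|A\|\|\hat x\|$, where $\hat x$ is the computed solution.

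**Key words.** Least squares problems, conjugate gradient method, backward error, forward error, finite precision.

**AMS subject classifications.** 65F10, 65F20, 65G50.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We are concerned with the system

$$A^\top Ax=A^\top b+c. \tag{1.1}$$

For $c=0$ these are the normal equations of $\min_x\|b-Ax\|$, and the usual implementation of the conjugate gradient (CG) method for them is CGLS [11]. It updates an approximation $d_j$ to $b-Ax_j$ and multiplies it by $A^\top$ at every step. Calandra, Gratton, Riccietti and Vasseur [3] extended this implementation to $c\ne0$ under the name CGLS$I$. In their experiments it is almost as accurate as backward stable direct methods.

This accuracy has been only partly explained. Extending work of Greenbaum [10], Björck, Elfving and Strakoš [2] bounded the gap between $d_j$ and $b-Ax_j$. They conjectured that CGLS is backward stable, and supported the conjecture by numerical tests. To obtain an accuracy statement from their bound, one must know that the computed vectors $d_j$ come close to the exact residual. The analysis of CGLS$I$ in [3, §4.1 and §5.2] rests on the same condition, which is checked there numerically. The gap bound also contains $\max_{l\le j}\|x_l\|$, a quantity that has to be controlled in finite precision.

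The available theory of CG does not supply these facts. Greenbaum [9] showed that a perturbed Lanczos recurrence behaves like an exact one for a larger matrix with eigenvalues close to the original ones. Related results were obtained by Paige [15] and, recently, by Chen [4]. The perturbations in these works are measured against the norm of the matrix, so for $A^\top A$ they exceed the smallest eigenvalue once $\kappa^2(A)u\ge1$. The results for CG in [1, 17] also require a precision that depends on the condition number of the system matrix. For LSQR, the bounds in [5] require the basis to stay nearly orthogonal. The backward stable iterative solvers of [6, 7] rely on an excellent preconditioner and on iterative refinement.

Two further difficulties are specific to CGLS. First, the error made in forming $A^\top d_j+c$ is of size $u\|A\|\|d_j\|$. It need not decrease with the vector being computed, so the recurrence becomes increasingly inexact as it converges. Second, a Chebyshev convergence rate would not be enough. It allows about $\kappa(A)$ steps, and the forward error bound $O(S)\kappa(A)u$ of [2] would then be no better than that of the normal equations. The convergence estimate has to reflect the distribution of the singular values.

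**Contributions.** We prove the conjecture of [2] for $x_0=0$, with a stopping test and with a factor proportional to the number of steps, as in the bounds of [2]. For $c=0$ the result holds for every $A$ and $b$. For $c\neq0$ it holds when $A$ is numerically of full rank, in the sense made precise in Theorem 5.2 and Corollary 5.3. When $A$ is numerically of full rank we also obtain the missing estimate on $d_j$ (Corollary 6.1).

The proof rests on two results about CG with relative errors of small total size $\delta$. Neither involves $\kappa(A)$.

- The iteration satisfies the classical polynomial bound on intervals of relative width $O(\delta)$ around the singular values (Theorem 3.6). This order is optimal.
- The norms of the iterates increase monotonically, up to a factor of four (Theorem 4.1).

**Structure.** Section 2 describes the algorithm, the rounding model and the stopping test. Sections 3 and 4 prove the two results just mentioned. Section 5 contains the backward error analysis. Section 6 bounds the forward error and the number of iterations, and Section 7 concludes.

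**Notation.** All norms are Euclidean. Except in Remark 5.4 and its applications, $A$ has full column rank, with singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and $\kappa=\sigma_1/\sigma_n$. We write $x$ for the solution of (1.1), $d=b-Ax$ for its residual, and $\Pi$ for the orthogonal projector onto $\mathcal R=\operatorname{range}(A)$. For $h>0$ we set

$$\Sigma(h)=\bigcup_{i=1}^n\big[\sigma_i\mathrm e^{-h},\sigma_i\mathrm e^{h}\big],\qquad \mu_k(h)=\min_{\substack{\deg\pi\le k\\ \pi(0)=1}}\ \max_{\sigma\in\Sigma(h)}|\pi(\sigma^2)|.$$

The constants in $O(\cdot)$ are absolute unless stated otherwise. We have not tried to make them small.

## 2. Finite arithmetic implementation of CGLS and CGLS$I$

For $x_0=0$, the last entry of the augmented residual used in [3] is always one. The method can therefore be written as follows, and it is CGLS when $c=0$.

> **Algorithm 2.1** (CGLS$I$). Set $x_0=0$, $d_0=b$, $r_0=A^\top d_0+c$, $p_0=r_0$. For $j=0,1,\dots$:
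>
> $t_j=Ap_j$, $\quad\alpha_j=\|r_j\|^2/\|t_j\|^2$,
>
> $x_{j+1}=x_j+\alpha_jp_j$, $\quad d_{j+1}=d_j-\alpha_jt_j$,
>
> $r_{j+1}=A^\top d_{j+1}+c$, $\quad\beta_j=\|r_{j+1}\|^2/\|r_j\|^2$,
>
> $p_{j+1}=r_{j+1}+\beta_jp_j$.

From now on these symbols denote computed quantities. We assume that, for some $0<\varepsilon\le1/100$:

- **(R1)** $\|t_j-Ap_j\|\le\varepsilon\|A\|\|p_j\|$ and $\|r_j-A^\top d_j-c\|\le\varepsilon(\|A\|\|d_j\|+\|c\|)$.
- **(R2)** $\alpha_j$ and $\beta_j$ agree with their formulas, evaluated at the computed vectors, to relative error $\varepsilon$.
- **(R3)** Each of the three updates of the form $y+\gamma z$ has an error of norm at most $\varepsilon(\|y\|+|\gamma|\|z\|)$.

In the absence of underflow and overflow, the standard bounds of [12, Ch. 3] give (R1)–(R3) with $\varepsilon=4(m+1)\sqrt n\,u$, provided this number is at most $1/100$.

We say that $x_j$ *passes at level* $\nu>0$ if

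$$\|r_j\|\le\nu\|A\|\big(\|d_j\|+\nu\|b\|\big). \tag{2.1}$$

This is the test of Paige and Saunders [16], with a second term that covers vanishing residuals.

**Remark 2.2.** A stopping test is needed, because the iteration may not reach a steady state. Take IEEE double precision, without fused operations, and

$$A=(3/2,\ 1/2)^\top,\qquad b=(2^{52},\ -3\cdot2^{52}-2)^\top,\qquad c=0 .$$

Then $r_0=-1$, $\alpha_0=\mathrm{fl}(2/5)$ and $d_1=b+(1,0)^\top$. The product $\frac32(2^{52}+1)$ is rounded to $3\cdot2^{51}+2$, so $r_1=1$ and $p_1=0$. The next step divides by zero. Here $x_0$ already passes at level $u$.

## 3. Convergence of a perturbed recurrence

In exact arithmetic, the vectors $e_j=A(x-x_j)$ and $q_j=p_j/\|r_j\|^2$ satisfy a pair of recurrences of the same form. We study these recurrences with relative errors in the increments. Perturbations of this kind also occur in inexact preconditioning [8].

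**Definition 3.1.** Let $0<\delta\le1/100$. A *$\delta$-sequence* consists of nonzero vectors $e_j\in\mathcal R$ and $q_j\in\mathbb R^n$, $j\ge0$, with the following property. Set $q_{-1}=0$, $s_j=A^\top e_j$, $\rho_j=\|s_j\|^2$ and $\omega_j=\|Aq_j\|^2$. Then

$$\begin{aligned} q_j&=q_{j-1}+(s_j+f_j)/\rho_j, & \|f_j\|&\le\eta_{2j}\|s_j\|,\\ e_{j+1}&=e_j-(Aq_j+g_j)/\omega_j,\qquad & \|g_j\|&\le\eta_{2j+1}\|Aq_j\|, \end{aligned} \tag{3.1}$$

where $\eta_i\ge0$ and $\sum_i\eta_i\le\delta$.

Any finite list $e_0,q_0,e_1,\dots$ of nonzero vectors that satisfies (3.1) with $\sum\eta_i<\delta$ extends to a $\delta$-sequence. Indeed, one continues without errors, and adds a sufficiently small error whenever a vector would vanish.

We fix a $\delta$-sequence in Sections 3 and 4. Let $\theta_j=q_{j-1}^\top s_j$ and $\tau_j=q_j^\top s_j$. From (3.1),

$$|\tau_j-\theta_j-1|\le\eta_{2j},\qquad|\tau_j-\theta_{j+1}-1|\le\eta_{2j+1}. \tag{3.2}$$

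Since $\theta_0=0$, it follows that $|\theta_j|\le\delta$ and $|\tau_j-1|\le\delta$.

### 3.1. An approximate invariant

On $\mathcal R\oplus\mathbb R^n$, let $J=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$. Its eigenvalues are $\pm\sigma_i$. Define unit vectors and positive coefficients by

$$v_{2j}=\frac{(-1)^j}{\sqrt{\rho_j}}\begin{bmatrix}0\\s_j\end{bmatrix},\quad v_{2j+1}=\frac{(-1)^j}{\sqrt{\omega_j}}\begin{bmatrix}Aq_j\\0\end{bmatrix},\quad \gamma_{2j}=\sqrt{\rho_j\omega_j},\quad\gamma_{2j+1}=\sqrt{\rho_{j+1}\omega_j},$$

and let $\gamma_{-1}=0$, $v_{-1}=0$. Multiplying the two lines of (3.1) by $A$ and by $A^\top$ gives

$$J(v_i+\varphi_i)=\gamma_{i-1}v_{i-1}+\gamma_iv_{i+1},\qquad\|\varphi_i\|\le\eta_i. \tag{3.3}$$

The vector $\varphi_i$ lies in the same block as $v_i$, and $v_{i\pm1}$ lie in the other block.

The quadratic expressions used below are of the type that occurs as first integrals of discrete integrable systems [14]. We do not use that theory.

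**Lemma 3.2.** *Let $z>0$, $G=(J^2+z^2I)^{-1}$ and*

$$D_i=\Big[(1-2\gamma_iv_i^\top JGv_{i+1})^2+4z^2\gamma_i^2(v_i^\top Gv_i)(v_{i+1}^\top Gv_{i+1})\Big]^{1/2}.$$

*Then $|D_i-1|\le2\delta$. Moreover, $\gamma_i\le(1+2\delta)\|A\|$.*

*Proof.* Fix $i$, and write $v=v_i$ and $\varrho=v^\top J^2Gv=1-z^2v^\top Gv$. Let

$$Q(a)=(1-2v^\top JGa)^2+4(1-\varrho)\,a^\top Ga .$$

Then $D_i^2=Q(\gamma_iv_{i+1})$ and $D_{i-1}^2=Q(\gamma_{i-1}v_{i-1})$, with $D_{-1}=1$.

Replacing $a$ by $Jv-a$ turns $v^\top JGa$ into $\varrho-v^\top JGa$, and $a^\top Ga$ into $\varrho-2v^\top JGa+a^\top Ga$. Expanding shows that $Q(Jv-a)=Q(a)$.

Next, $\sqrt{Q(a)}$ is the norm of an affine function of $a$. By the Cauchy–Schwarz inequality, the squared norm of its linear part at $J\varphi_i$ is

$$4(v^\top J^2G\varphi_i)^2+4(1-\varrho)\varphi_i^\top J^2G\varphi_i\le4\varphi_i^\top J^2G\varphi_i\le4\eta_i^2 .$$

Thus (3.3) yields $|D_i-D_{i-1}|\le2\eta_i$, which proves the first claim. For the second, take $z=\|A\|$. Then $G\succeq I/(2\|A\|^2)$, so $D_i\ge\gamma_i/\|A\|$. ∎

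The next lemma is a form of the Hestenes–Stiefel error formula, which is known to need only local orthogonality [18]. Put

$$P_j=\sum_{l\le j}\frac1{\rho_l},\qquad E_j=\sum_{l\ge j}\frac1{\omega_l}.$$

**Lemma 3.3.** *We have $E_0<\infty$ and $\rho_j\to0$. Both $\|q_j\|/\sqrt{P_j}$ and $\|e_j\|/\sqrt{E_j}$ lie in $[1-3\delta,1+3\delta]$.*

*Proof.* Fix $j$. Since $\|q_{l-1}+s_l/\rho_l\|^2=\|q_{l-1}\|^2+(1+2\theta_l)/\rho_l$, the quantity

$$\Big(\|q_l\|^2+\sum_{l<i\le j}(1+2\theta_i)/\rho_i\Big)^{1/2}$$

changes by at most $\eta_{2l}\rho_l^{-1/2}$ between $l-1$ and $l$. Summing over $0\le l\le j$ gives the estimate of $\|q_j\|$.

Similarly, $\|e_l-Aq_l/\omega_l\|^2=\|e_l\|^2-(2\tau_l-1)/\omega_l$ implies, for $L>j$,

$$\bigg|\Big(\|e_L\|^2+\sum_{j\le l<L}\frac{2\tau_l-1}{\omega_l}\Big)^{1/2}-\|e_j\|\bigg|\le\delta\Big(\sum_{j\le l<L}\frac1{\omega_l}\Big)^{1/2}.$$

Hence $(1-3\delta)\sqrt{E_j}\le\|e_j\|$, and so $\omega_l\to\infty$. By Lemma 3.2, $\rho_l=\gamma_{2l}^2/\omega_l\to0$, and therefore $e_l\to0$. Letting $L\to\infty$ gives the remaining bound. ∎

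### 3.2. Location of the spectrum

Let $T$ be the tridiagonal operator on $\ell^2(\{0,1,\dots\})$ with zero diagonal and $T_{i,i+1}=T_{i+1,i}=\gamma_i$. It is self-adjoint, and bounded by Lemma 3.2. The idea of continuing a perturbed recurrence and locating the spectrum of the resulting matrix is Greenbaum's [9]. We locate it by a Sturm comparison in which the spectral parameter moves slightly at each step.

For real numbers $y_i,y_{i+1}$, and for $z>0$ outside the spectrum of $J$, define

$$W_i=\gamma_i(y_iv_{i+1}-y_{i+1}v_i),\qquad\psi_i=\gamma_iy_iy_{i+1},$$

$$F_i(z)=W_i^\top(J-z)^{-1}W_i+\psi_i,\qquad N_i(z)=z\|(J-z)^{-1}W_i\|^2.$$

All these quantities vanish for $i=-1$. For fixed $(y_i,y_{i+1})\neq0$ and $i\ge0$, the function $F_i$ is strictly increasing on every interval free of eigenvalues of $J$.

We call $z>0$ *admissible* if $|\log(z/\sigma_l)|\ge20\delta$ for all $l$. In that case every eigenvalue $\lambda$ of $J$ satisfies

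$$|\lambda-z|\ge18\delta\max(|\lambda|,z). \tag{3.4}$$

**Lemma 3.4.** *Let $z$ be admissible, and suppose that $\gamma_{i-1}y_{i-1}+\gamma_iy_{i+1}=zy_i$. Then*

$$\begin{aligned}F_{i-1}(z\mathrm e^{-10\eta_i})\ge0\ &\Longrightarrow\ F_i(z\mathrm e^{10\eta_i})\ge0,\\ F_{i-1}(z\mathrm e^{10\eta_i})\le0\ &\Longrightarrow\ F_i(z\mathrm e^{-10\eta_i})\le0.\end{aligned}$$

*Proof.* Write $\eta=\eta_i$ and $Y_l=(J-z)^{-1}W_l$. We omit the argument of $F_l$ and $N_l$ when it equals $z$.

*Step 1: a bound on $\psi_l$.* Let $G$ be as in Lemma 3.2. The matrix $G$ is block diagonal and $JG$ is block off-diagonal. Therefore

$$W_l^\top JGW_l+\psi_l=\psi_l\,(1-2\gamma_lv_l^\top JGv_{l+1}).$$

The left-hand side differs from $F_l$ by at most $N_l$, because

$$\Big|\frac1{\lambda-z}-\frac\lambda{\lambda^2+z^2}\Big|\le\frac z{(\lambda-z)^2}.$$

Also, $(\lambda-z)^2\le2(\lambda^2+z^2)$ gives

$$N_l\ge\frac z2W_l^\top GW_l\ge z\gamma_l|\psi_l|\big[(v_l^\top Gv_l)(v_{l+1}^\top Gv_{l+1})\big]^{1/2}.$$

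Together these estimates give $D_l|\psi_l|\le|F_l|+3N_l$. By Lemma 3.2,

$$0.98\,|\psi_l|\le|F_l|+3N_l. \tag{3.5}$$

*Step 2: the change from $i-1$ to $i$.* By (3.3) and the recurrence for $y$,

$$W_i-W_{i-1}=y_i\big[(J-z)v_i+J\varphi_i\big].$$

Hence $Y_i-Y_{i-1}=y_i\big[v_i+(J-z)^{-1}J\varphi_i\big]$, and (3.4) implies

$$|y_i|\le\tfrac{18}{17}(\|Y_i\|+\|Y_{i-1}\|).$$

The component of $y_i(W_i+W_{i-1})$ in the block of $v_i$ is $(\psi_{i-1}-\psi_i)v_i$. Using $(J-z)^{-1}J=I+z(J-z)^{-1}$, we obtain

$$\begin{aligned}F_i-F_{i-1}&=(Y_i-Y_{i-1})^\top(W_i+W_{i-1})+\psi_i-\psi_{i-1}\\&=(\varphi_i^\top v_i)(\psi_{i-1}-\psi_i)+zy_i\varphi_i^\top(Y_i+Y_{i-1}).\end{aligned}$$

Since $3/0.98+36/17<5.2$, it follows from (3.5) that

$$|F_i-F_{i-1}|\le2\eta(|F_i|+|F_{i-1}|)+5.2\,\eta(N_i+N_{i-1}). \tag{3.6}$$

*Step 3: the effect of moving $z$.* For $z'=z\mathrm e^{\pm10\eta}$ we have $9.5\eta z\le|z'-z|\le10.6\eta z$. By (3.4), $0<(\lambda-z')/(\lambda-z)\le1.59$ for every eigenvalue $\lambda$. The resolvent identity then gives

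$$\pm\big(F_l(z\mathrm e^{\pm10\eta})-F_l\big)\ge5.9\,\eta N_l. \tag{3.7}$$

Suppose now that $F_{i-1}(z\mathrm e^{-10\eta})\ge0$. Then $F_{i-1}\ge5.9\eta N_{i-1}$ by (3.7). Since $5.9(1-2\eta)\ge5.2$, (3.6) gives

$$F_i+2\eta|F_i|+5.2\eta N_i\ge(1-2\eta)F_{i-1}-5.2\eta N_{i-1}\ge0 .$$

Thus $F_i\ge-5.9\eta N_i$, and (3.7) yields $F_i(z\mathrm e^{10\eta})\ge0$. The second implication follows in the same way, with $-F$ in place of $F$. ∎

**Theorem 3.5.** *The spectrum of $T$ is contained in $\Sigma(61\delta)\cup(-\Sigma(61\delta))$.*

*Proof.* Let $0<z_-<z_+$ be such that $[z_-,z_+]$ does not meet $\Sigma(61\delta)$. Every point of $[z_-\mathrm e^{-20\delta},z_+\mathrm e^{41\delta}]$ is then admissible. Fix $L\ge1$, and put $H_i=\sum_{l\le i}\eta_l$ and $H_{-1}=0$. We consider solutions of

$$\gamma_{i-1}y_{i-1}+\gamma_iy_{i+1}=z_iy_i,\qquad0\le i\le L. \tag{3.8}$$

A nonzero solution has $(y_L,y_{L+1})\ne0$.

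First take $y_0=1$ and $z_i=z_+\exp(41\delta-10H_{i-1}-10H_i)$. Starting from $F_{-1}=0$, the second implication of Lemma 3.4 gives $F_L(z_+\mathrm e^{41\delta-20H_L})\le0$. Strict monotonicity gives $F_L(z_+\mathrm e^{20\delta})<0$. As $F_L$ is a quadratic form in $(y_L,y_{L+1})$, there is by continuity a real number $\vartheta$ such that

$$F_L(z_+\mathrm e^{20\delta})<0\quad\text{whenever }y_{L+1}=\vartheta y_L,\ y_L\ne0. \tag{3.9}$$

Let $T_L$ be the leading block of $T$ with indices $0,\dots,L$, with $\gamma_L\vartheta$ added to its last diagonal entry. Let

$$\Lambda=\operatorname{diag}\big(\mathrm e^{10H_{i-1}+10H_i}\big)_{i=0}^L .$$

We claim that $T_L-t\Lambda$ is nonsingular for all $t\in[z_-\mathrm e^{-20\delta},z_+]$. Indeed, a nonzero null vector, completed by $y_{L+1}=\vartheta y_L$, solves (3.8) with $z_i=t\Lambda_{ii}$ and has $y_L\ne0$. The first implication of Lemma 3.4 gives $F_L(t\mathrm e^{20H_L})\ge0$. By monotonicity this contradicts (3.9).

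The inertia of $T_L-t\Lambda$ is therefore constant on this interval. For $z\in[z_-,z_+]$ we have

$$T_L-z_+\Lambda\ \preceq\ T_L-zI\ \preceq\ T_L-z_-\mathrm e^{-20\delta}\Lambda .$$

The two outer matrices are nonsingular and have the same inertia, so $T_L-zI$ is nonsingular. Since $T$ and $T_L$ agree on vectors supported in $\{0,\dots,L-1\}$, such vectors satisfy

$$\Big\|\Big(T-\frac{z_-+z_+}2\Big)y\Big\|\ge\frac{z_+-z_-}2\|y\| .$$

As $L$ is arbitrary, this holds on all of $\ell^2$. Hence $T$ has no spectrum in $(z_-,z_+)$.

The operator $T$ is similar to $-T$ through $\operatorname{diag}((-1)^i)$, so it remains to exclude zero. If zero were in the spectrum, it would be isolated and hence an eigenvalue. But $Ty=0$ forces $y_{2j+1}=0$ and $|y_{2j}|=|y_0|\sqrt{\rho_0/\rho_j}$. Since $\rho_j\to0$, no such nonzero vector is in $\ell^2$. ∎

### 3.3. The polynomial bound

**Theorem 3.6.** *Every $\delta$-sequence satisfies, for all $k\ge0$,*

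$$\|e_k\|\le1.1\,\mu_k(61\delta)\,\|e_0\| .$$

*Proof.* Let $\mathbf 1_i$ denote the canonical basis of $\ell^2$, and let

$$\hat e=\sum_{l\ge0}(-1)^l\omega_l^{-1/2}\mathbf 1_{2l+1},\qquad\|\hat e\|^2=E_0 .$$

We have $\omega_l^{-1/2}T\mathbf 1_{2l+1}=\sqrt{\rho_l}\,\mathbf 1_{2l}+\sqrt{\rho_{l+1}}\,\mathbf 1_{2l+2}$ and $\rho_l\to0$. The sum therefore telescopes to $T\hat e=\sqrt{\rho_0}\,\mathbf 1_0$.

If $\deg\pi\le k$ and $\pi(0)=1$, it follows that $\pi(T^2)\hat e-\hat e$ is supported in $\{0,\dots,2k-1\}$. Hence $\sqrt{E_k}\le\|\pi(T^2)\hat e\|$. Theorem 3.5 gives $\sqrt{E_k}\le\mu_k(61\delta)\sqrt{E_0}$, and Lemma 3.3 completes the proof. ∎

**Remark 3.7.** The width cannot be $o(\delta)$, however the errors are spread over the steps. Take $A=1$, $f_j=\eta_{2j}s_j$ and $g_j=-\eta_{2j+1}q_j$, with $\eta_0>0$ and $\sum\eta_i=\delta$. Then $e_{j+1}/e_j=\theta_{j+1}/\tau_j\to\delta/(1+\delta)$, whereas $\mu_k(h)\le(\mathrm e^{2h}-1)^k$.

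## 4. Growth of the iterates

The iterates associated with a $\delta$-sequence are $X_j=\sum_{l<j}q_l/\omega_l$. Without errors their norms increase with $j$ [11]. The usual proof relies on global orthogonality, which is lost here. We use instead an auxiliary sequence similar to those in potential function analyses of accelerated gradient methods and of CG; see [13].

**Theorem 4.1.** *If $\delta\le10^{-5}$, then $\|X_i\|\le4\|X_k\|$ whenever $i\le k$.*

*Proof.* Fix $k\ge1$, and define

$$\Gamma_j=\sum_{j\le l<k}\frac1{\omega_l},\qquad a_j=\|A(X_k-X_j)\|,\qquad K=\max_{j<k}\sqrt{P_j}\,(\Gamma_j+a_j^2),\qquad K_j=\frac K{\sqrt{P_j}} .$$

The numbers $K_j$ decrease. For $j<k$, each of $\Gamma_j$, $1/\omega_j$, $a_j^2$ and $a_{j+1}^2$ is at most $K_j$. Let $\bar\eta_j=\eta_{2j}+\eta_{2j+1}$.

For $\xi\in\mathbb R^n$, put $\Psi_j(\xi)=2s_j^\top(\xi-X_j)-\|A(\xi-X_j)\|^2$. The second line of (3.1) gives

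$$\Psi_j(\xi)-\Psi_{j+1}(\xi)=\frac{2\tau_j-1}{\omega_j}+\frac{2g_j^\top A(\xi-X_{j+1})}{\omega_j}. \tag{4.1}$$

*Step 1: a comparison point.* Fix $i<k$. Summing (4.1) over $i\le j<k$ with $\xi=X_k$ gives $\Psi_i(X_k)\ge\Gamma_i-4\delta K_i$. From now on let $\xi=X_i+\frac34(X_k-X_i)$. Then

$$\Psi_i(\xi)=\tfrac34\Psi_i(X_k)+\tfrac3{16}a_i^2\ge\tfrac3{16}(\Gamma_i+a_i^2)-3\delta K_i .$$

Define positive weights by $\lambda_i=(\Gamma_i+a_i^2)/6$ and $\lambda_j=\lambda_{j+1}+1/\omega_j$ for $j<i$. They satisfy $\lambda_j\le\frac76K_j$. Set $B_j=\Psi_j(\xi)-(1+2\theta_j)\lambda_j$, so that $B_i\ge-3\delta K_i$. For $j<i$, (4.1) gives

$$B_j-B_{j+1}=\frac{2(\tau_j-\theta_j-1)}{\omega_j}+2(\theta_{j+1}-\theta_j)\lambda_{j+1}+\frac{2g_j^\top A(\xi-X_{j+1})}{\omega_j}.$$

Here $\|A(\xi-X_{j+1})\|\le a_{j+1}+a_i/4\le\frac54\sqrt{K_j}$. By (3.2),

$$|B_j-B_{j+1}|\le2\bar\eta_j\lambda_j+\tfrac52\bar\eta_jK_j\le5\bar\eta_jK_j .$$

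Consequently, for $j\le i$,

$$B_j\ge-\Omega_j,\qquad\Omega_j:=3\delta K_i+5\sum_{j\le l<i}\bar\eta_lK_l .$$

For $l\le i$ we also have, with $P_{-1}=0$,

$$\sum_{j\le l}\frac{\lambda_j}{\rho_j}\le\frac76K\sum_{j\le l}\frac{P_j-P_{j-1}}{\sqrt{P_j}}\le\frac73K\sqrt{P_l}.$$

Exchanging the order of summation yields

$$\sum_{j\le i}\frac{\lambda_j\Omega_j}{\rho_j}\le\frac73K^2(3\delta+5\delta)\le19\,\delta K^2. \tag{4.2}$$

*Step 2: the auxiliary sequence.* Let $Z_{-1}=\xi$, and $Z_j=\xi-X_j-\lambda_jq_j$ for $0\le j\le i$. The choice of the weights gives $Z_{j-1}=\xi-X_j-\lambda_jq_{j-1}$. Hence $Z_j=Z_{j-1}-\lambda_j(s_j+f_j)/\rho_j$, and

$$\|Z_{j-1}-\lambda_js_j/\rho_j\|^2\le\|Z_{j-1}\|^2-\lambda_jB_j/\rho_j\le\|Z_{j-1}\|^2+\lambda_j\Omega_j/\rho_j .$$

Moreover $\lambda_j\|f_j\|/\rho_j\le\frac76\eta_{2j}K$, because $1/\rho_j\le P_j$. By induction and (4.2), for $-1\le j\le i$,

$$\|Z_j\|\le\big(\|\xi\|^2+19\delta K^2\big)^{1/2}+\tfrac76\delta K\le M:=\|\xi\|+5\sqrt\delta\,K .$$

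For $j<i$ we have the convex combination

$$\xi-X_{j+1}=\frac{\lambda_{j+1}}{\lambda_j}(\xi-X_j)+\Big(1-\frac{\lambda_{j+1}}{\lambda_j}\Big)Z_j .$$

Since $\xi-X_0=Z_{-1}$, we obtain $\|\xi-X_i\|\le M$, and then $\lambda_i\|q_i\|\le2M$.

*Step 3: conclusion.* Put $R=\|X_k-X_i\|$ and $U=\|X_k\|+5\sqrt\delta K$. Then $\frac34R\le M\le U+\frac14R$, so that $R\le2U$ and $M\le\frac32U$. By Lemma 3.3,

$$\sqrt{P_i}\,(\Gamma_i+a_i^2)=6\lambda_i\sqrt{P_i}\le\frac{12M}{1-3\delta}\le19U .$$

This holds for every $i<k$, so $K\le19U$. As $95\sqrt\delta<1/3$, it follows that $U\le\frac32\|X_k\|$. Thus $R\le3\|X_k\|$, which proves the claim. ∎

## 5. Backward error analysis

We return to Algorithm 2.1 under (R1)–(R3). Let $C_0$ be a sufficiently large absolute constant. We work under the following hypothesis on $h\in(0,1]$, an integer $k\ge0$ and a level $\nu$.

**(H)** We have $C_0(k+1)\varepsilon/h\le\nu\le1$. Either $c=0$ or $\nu\kappa\le1$. No iterate $x_j$ with $j<k$ passes at level $\nu$.

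From the computed vectors we define, in exact arithmetic,

$$s_j=A^\top d_j+c,\qquad e_j=(A^\dagger)^\top s_j,\qquad w_j=b-Ax_j-d_j .$$

Then $A^\top e_j=s_j$ and $A^\top A(x-x_j)=s_j+A^\top w_j$. Hence

$$A(x-x_j)=e_j+\Pi w_j,\qquad e_0=Ax. \tag{5.1}$$

In the proofs we assume $\|A\|=1$. The model and the test are invariant under this normalization: divide $A,c,r_j,p_j$ by $\|A\|$ and $t_j$ by $\|A\|^2$, and multiply $x,x_j$ by $\|A\|$ and $\alpha_j$ by $\|A\|^2$. Since $\|c\|\le\|s_j\|+\|d_j\|$, (R1) then gives

$$\|r_j-s_j\|\le\varepsilon(2\|d_j\|+\|s_j\|). \tag{5.2}$$

### 5.1. The computed recurrence

**Lemma 5.1.** *Under (H), the vectors $x_k,d_k,r_k$ are formed without breakdown. For all $j\le k$,*

$$\|e_j\|\le1.1\,\mu_j(h)\|Ax\|,\qquad\max_{l\le j}\|x_l\|\le5\|x_j\|,\qquad\|w_j\|=O(j\varepsilon)\big(\|b\|+\|A\|\|x_j\|\big).$$

*Proof.* We may assume $k\ge1$. Let $\delta=10^{-5}h$ and $\zeta=\varepsilon/\nu$, so that $k\zeta\le h/C_0$. The constants in $O(\cdot)$ below do not depend on $C_0$.

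For $j<k$ we have $\|r_j\|>\nu\|d_j\|$. By (5.2), $s_j\neq0$ and

$$\|r_j-s_j\|=O(\zeta)\|s_j\|,\qquad\|d_j\|\le\frac{2\|s_j\|}\nu,\qquad\|e_j\|\le\frac{2\|s_j\|}\nu. \tag{5.3}$$

The last inequality follows from $e_j=\Pi d_j$ if $c=0$, and from $\|e_j\|\le\kappa\|s_j\|$ otherwise. This is the only use of $\kappa$ in the lemma.

Set $q_j=p_j/\|r_j\|^2$ and $\chi_j=\|q_j\|/\|Aq_j\|\ge1$, with $\chi_{-1}=0$. We show by induction along the list $e_0,q_0,\dots,q_{k-1},e_k$ that (3.1) holds with

$$\eta_{2j}=O(\zeta+\varepsilon\chi_{j-1}),\qquad\eta_{2j+1}=O(\zeta+\varepsilon\chi_j),\qquad\sum\eta_i<\delta, \tag{5.4}$$

and that all the vectors except possibly $e_k$ are nonzero.

At each stage, extend the part of the list already treated to a $\delta$-sequence. Lemma 3.2 gives $\gamma_i\le2$. If that part contains $q_j$, then Lemma 3.3 and (5.3) give

$$\sum_{l\le j}\chi_l^2\le(1+3\delta)^2\sum_{l\le j}\frac{P_l}{\omega_l}\le(1+3\delta)^2\sum_{i\le j}\frac{E_i}{\rho_i}\le\frac{9(j+1)}{\nu^2}.$$

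By the Cauchy–Schwarz inequality,

$$\varepsilon\sum_{l\le j}\chi_l\le3k\zeta. \tag{5.5}$$

We shall use the identity

$$\bigg\|\frac y{\|y\|^2}-\frac{y'}{\|y'\|^2}\bigg\|=\frac{\|y-y'\|}{\|y\|\|y'\|}. \tag{5.6}$$

*Appending $q_j$.* Divide the update of $p_j$ by $\|r_j\|^2$. By (R2), (R3), (5.3) and (5.6),

$$\|q_j-q_{j-1}-s_j/\rho_j\|=O(\zeta)/\|s_j\|+O(\varepsilon)\|q_{j-1}\| .$$

Since $\|q_{j-1}\|\|s_j\|=\chi_{j-1}\gamma_{2j-1}\le2\chi_{j-1}$, this is the required bound on $\eta_{2j}$. Also $q_j^\top s_j\ge1-\delta-\eta_{2j}>0$, so $q_j\ne0$.

*Appending $e_{j+1}$.* By (R1), $\|t_j-Ap_j\|\le\varepsilon\chi_j\|Ap_j\|$, and $\varepsilon\chi_j$ is small by (5.5). Thus $t_j\neq0$. By (R2) and (5.6),

$$\|\alpha_jt_j-Aq_j/\omega_j\|=O(\varepsilon\chi_j)\,\omega_j^{-1/2},\qquad\alpha_jp_j=(1+O(\varepsilon\chi_j))\,q_j/\omega_j. \tag{5.7}$$

Now $e_j-e_{j+1}=\Pi(d_j-d_{j+1})$, and $\|d_j\|\sqrt{\omega_j}\le2\gamma_{2j}/\nu\le4/\nu$. Together with (R3), this gives the required bound on $\eta_{2j+1}$.

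In both cases (5.5) shows that the errors incurred so far sum to $O(k\zeta)$. This is less than $\delta$ when $C_0$ is large, which completes the induction.

Theorem 3.6 now gives the first assertion, since $61\delta\le h$. If $e_k=0$, we omit it from the list, and its bound is trivial.

For the second assertion, fix $j\le k$. By (R3) and (5.7), for $l<j$,

$$\big\|(x_{l+1}-x_l)-(X_{l+1}-X_l)\big\|=O(\varepsilon\chi_l)\|X_{l+1}-X_l\|+O(\varepsilon)\|x_l\| .$$

Sum these bounds, and use Theorem 4.1, (5.5) and $\|x_l\|\le\|X_l\|+\|x_l-X_l\|$. For large $C_0$ we obtain

$$\max_{l\le j}\|x_l-X_l\|=O(k\zeta)\|X_j\|\le\|X_j\|/6 .$$

Hence $\|x_l\|\le5\|x_j\|$ for $l\le j$, and $\|\alpha_lp_l\|=O(\|x_j\|)$ for $l<j$.

The last assertion follows as in [2, 10]. By (R1) and (R3), for $l<j$,

$$\|w_{l+1}-w_l\|=O(\varepsilon)\big(\|x_l\|+\|\alpha_lp_l\|+\|d_l\|\big)=O(\varepsilon)\big(\|b\|+\|x_j\|+\|w_l\|\big).$$

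Since $w_0=0$ and $j\varepsilon\le1/C_0$, summation gives the bound. ∎

### 5.2. Backward stability

**Theorem 5.2.** *Assume (R1)–(R3) and (H).*

1. *For all $j\le k$,*
$$\|A(x-x_j)\|\le1.1\,\mu_j(h)\|Ax\|+O(j\varepsilon)\big(\|b\|+\|A\|\|x_j\|\big).$$
2. *If $\mu_k(h)\le\nu^2/4$, then $x_k$ passes at level $\nu$.*
3. *If $j\le k$ and $x_j$ passes at level $2\nu$, then*
$$(A+\Delta A)^\top(A+\Delta A)x_j=(A+\Delta A)^\top(b+\Delta b)+c \tag{5.8}$$
*for some $\Delta A$ and $\Delta b$ with*
$$\|\Delta A\|=O(\nu)\|A\|,\qquad\|\Delta b\|=O(\nu)\big(\|b\|+\|A\|\|x_j\|\big).$$
*If $c=0$, they can be chosen so that, in addition, $\|\Delta b\|=O(\nu)\|b\|$.*

*Proof.* The first assertion follows from Lemma 5.1 and (5.1).

For the second, $e_0-e_k=\Pi(b-d_k)$ and Lemma 5.1 give

$$\|e_k\|\le0.275\,\nu^2\big(\|e_k\|+\|b\|+\|d_k\|\big).$$

Hence $\|e_k\|\le0.38\,\nu^2(\|b\|+\|d_k\|)$. By (5.2),

$$\|r_k\|\le2\|e_k\|+2\varepsilon\|d_k\|\le\nu(\|d_k\|+\nu\|b\|).$$

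For the third, (2.1) at level $2\nu$ and (5.2) give

$$\|s_j\|\le5\nu(\|d_j\|+\nu\|b\|). \tag{5.9}$$

We construct $\tilde d$ and $E$ with $(A+E)^\top\tilde d+c=0$.

- If $\|d_j\|>\nu\|b\|$, take $\tilde d=d_j$ and Stewart's perturbation $E=-d_js_j^\top/\|d_j\|^2$ (see [16]). Then $\|E\|\le10\nu$.
- Otherwise take $\tilde d=d_j-e_j$ and $E=0$. Here $\|e_j\|\le10\nu\|b\|$. This follows from $e_j=\Pi d_j$ if $c=0$, and from (5.9) and $\nu\kappa\le1$ otherwise.

Let $f=\tilde d+(A+E)x_j-b=Ex_j-w_j+(\tilde d-d_j)$. By Lemma 5.1, $\|f\|=O(\nu)(\|b\|+\|x_j\|)$. Thus (5.8) holds with $\Delta A=E$ and $\Delta b=f$.

Now let $c=0$. If $\|x_j\|\le\|b\|$, there is nothing more to prove. Otherwise we use the projection argument of Kiełbasiński and Schwetlick (see [12, Ch. 20]). Put $E'=-fx_j^\top/\|x_j\|^2$, so that $\|E'\|=O(\nu)$ and $(A+E+E')x_j=b-\tilde d$. Let $\tilde\Pi$ be the orthogonal projector onto the span of $\tilde d$. Since $\tilde\Pi(A+E)=0$, the matrix

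$$\tilde A=(I-\tilde\Pi)(A+E+E')=A+E+(I-\tilde\Pi)E'$$

is within $O(\nu)$ of $A$. It satisfies $b-\tilde Ax_j=\tilde\Pi b$ and $\tilde A^\top\tilde\Pi b=0$. This is (5.8) with $\Delta b=0$. ∎

The same perturbation $\Delta A$ appears in all three places in (5.8), and $c$ is not perturbed. Note also that $h$ may be as small as $C_0(k+1)\varepsilon/\nu$. The intervals are therefore very narrow as long as $\|r_j\|$ stays far above its rounding error.

### 5.3. A stopping rule

The level can be chosen without knowing the number of steps in advance. Fix $h\in(0,1]$, and let

$$\nu_k=2C_0(k+1)\varepsilon/h,\qquad k_*=\min\{k:\mu_k(h)\le\varepsilon^2\}.$$

*Stop at the first step $S$ at which some $x_j$ with $j\le S$ passes at level $\nu_S$, and return this iterate $\hat x$.*

An iterate that passes at one level passes at all higher levels. It is thus enough to store one extra vector, the iterate that passes at the lowest level so far.

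**Corollary 5.3.** *Assume (R1)–(R3), and that either $c=0$ or $\nu_{k_*}\kappa\le1$. Then the algorithm stops without breakdown after $S\le k_*$ steps. The vector $\hat x$ satisfies the third conclusion of Theorem 5.2 with $\nu=\nu_S$. In particular, for $c=0$ it minimizes $\|b+\Delta b-(A+\Delta A)y\|$ over $y$, where*

$$\|\Delta A\|=O\big((S+1)\varepsilon/h\big)\|A\|,\qquad\|\Delta b\|=O\big((S+1)\varepsilon/h\big)\|b\| .$$

*Proof.* If $c=0$, then $x_0$ passes at every level $\nu\ge1$. So in both cases, if the rule has not stopped at a step $k\le k_*$, then $\nu_k\le1$, and (H) holds for the pairs $(k,\nu_k)$ and $(k+1,\nu_k)$.

By Lemma 5.1, the next iterate is then formed without breakdown. For $k=k_*$, the second part of Theorem 5.2 gives a contradiction, since $\varepsilon^2\le\nu_k^2/4$. Hence $S\le k_*$.

If $S\ge1$, apply the third part of Theorem 5.2 to the pair $(S,\nu_{S-1})$, noting that $\nu_S\le2\nu_{S-1}$. If $S=0$ and $\nu_0\le1$, apply it to $(0,\nu_0)$. In the remaining case $c=0$ and $\nu_0>1$, and $\Delta A=-A$ will do. ∎

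**Remark 5.4.** For $c=0$ the rank assumption can be dropped. Given any $A\ne0$, let $A'$ have the same singular vectors as $A$ and singular values $\max(\sigma_i,\varepsilon\|A\|)$. Then $\|A'-A\|\le\varepsilon\|A\|$, $\|A'\|=\|A\|$ and $\kappa(A')\le1/\varepsilon$. The computed quantities satisfy (R1)–(R3) for $A'$ with $2\varepsilon$ in place of $\varepsilon$. For $\varepsilon\le1/200$, Corollary 5.3 therefore holds for $A$, with $\nu_k$ and $k_*$ defined from $A'$ and $2\varepsilon$. The case $A=0$ is trivial. For $c\neq0$, a rank deficient system (1.1) may have no solution.

## 6. Forward error and number of iterations

We first give the estimate on the recursively computed residual that is needed in [2, 3].

**Corollary 6.1.** *Assume (R1)–(R3) and (H), and that $\nu\kappa$ is below a sufficiently small absolute constant. If $j\le k$ and $x_j$ passes at level $2\nu$, then*

$$\|d-d_j\|=O(\nu)\big(\|A\|\|x\|+\kappa\|d\|\big),\qquad\|x-x_j\|=O(\nu)\Big(\kappa\|x\|+\kappa^2\frac{\|d\|}{\|A\|}\Big).$$

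*Proof.* Let $\Delta=\|e_j\|+\|w_j\|$. By (5.1), $\|x-x_j\|\le\kappa\Delta$. Also $d_j-d=e_j-(I-\Pi)w_j$, so $\|d-d_j\|\le\Delta$. From $\|e_j\|\le\kappa\|s_j\|$, (5.9) and Lemma 5.1,

$$\Delta\le5\nu\kappa(\|d\|+\Delta)+O(\nu)\big(\|b\|+\|x\|+\kappa\Delta\big).$$

The terms containing $\Delta$ can be absorbed in the left-hand side, and $\|b\|\le\|d\|+\|x\|$. This gives $\Delta=O(\nu)(\|x\|+\kappa\|d\|)$. ∎

The condition used in [3] reads $\|d-d_j\|\le c_1u\|A\|\|x\|$ in our notation. For the rule of Section 5.3 with fixed $h$, and under the assumptions above, it holds with $c_1$ of order

$$(S+1)\Big(1+\kappa\frac{\|d\|}{\|A\|\|x\|}\Big),$$

up to dimensional factors. The forward error has the form given by Wedin's theorem [12, Theorem 20.1], in which $\kappa^2$ multiplies only the residual.

It remains to bound $k_*$.

**Lemma 6.2.** *We have $k_*\le\big\lceil\frac12\mathrm e^{2h}\kappa\log(2/\varepsilon^2)\big\rceil$. Suppose further that $h\le1/20$, and that the singular values are covered by $\ell$ intervals $[\varsigma_i\mathrm e^{-1/20},\varsigma_i\mathrm e^{1/20}]$ with $\sigma_n\le\varsigma_1<\dots<\varsigma_\ell\le\sigma_1$. Then*

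$$k_*\le\big(1+\log_2(1/\varepsilon)\big)\,(3+\log_2\kappa)^{\ell-1}.$$

*Proof.* The first bound is the Chebyshev estimate $\mu_k(h)\le2\exp(-2k\mathrm e^{-2h}/\kappa)$.

For the second, take $\pi(\lambda)=\prod_i(1-\lambda/\varsigma_i^2)^{k_i}$. If $|\log(\sigma/\varsigma_i)|\le1/10$, then $|1-\sigma^2/\varsigma_l^2|$ is at most $1/4$ for $l=i$, at most $1$ for $l>i$, and at most $2\kappa^2$ for $l<i$. With $n_i=k_1+\dots+k_i$ and $n_0=0$, it suffices to choose

$$k_i=\big\lceil\log_2(1/\varepsilon)+n_{i-1}\big(\tfrac12+\log_2\kappa\big)\big\rceil .$$

Then $n_i\le(\frac32+\log_2\kappa)\,n_{i-1}+1+\log_2(1/\varepsilon)$, and the bound follows by induction. ∎

One can always take $\ell\le n$. With Remark 5.4 and $h=1/20$, CGLS therefore stops within $(3+\log_2(1/\varepsilon))^n$ steps on every least squares problem. For fixed $m$ and $n$, its backward error is $O(u\log^n(1/u))$, uniformly in $A$ and $b$, with a constant depending on $m$ and $n$.

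If instead the singular values fill a long interval, the first bound of Lemma 6.2 is the relevant one. The factor $S$ may then be large, as it may be in the bounds of [2].

## 7. Conclusions

We have analysed CGLS and CGLS$I$ in floating point arithmetic, started from zero, without preconditioning or reorthogonalization. The following conclusions can be drawn.

- With the stopping rule of Section 5.3, CGLS is backward stable for every least squares problem, up to a factor proportional to the number of steps.
- The same holds for CGLS$I$ when $\nu_{k_*}\kappa\le1$. The vector $c$ is left unchanged, and the perturbation of $b$ is measured relative to $\|b\|+\|A\|\|\hat x\|$.
- Under the same assumptions, and until the test is met, both methods obey the classical polynomial bound on relative neighbourhoods of the singular values, up to the residual gap. Fast convergence on clustered singular values therefore does not require $\kappa^2u<1$.

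We do not know whether a smaller power of $S$ suffices in the backward error. The constant $C_0$ produced by the proof is pessimistic and is not meant as a practical tolerance.
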